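\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\At}{\widetilde A}
\newcommand{\ba}{{\bar a}}
\newcommand{\wh}{\widehat}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}.}
\allowdisplaybreaks

\title{\bf Learning from Weak Proxies: Optimal Off-Policy Evaluation with Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the actions in an offline dataset are misrecorded, the value of a policy can be recovered by using the reward and the next state as proxies. Existing inference requires both proxies to separate the two actions uniformly over the state space. This excludes smooth problems in which the action with the larger immediate reward depends on the state. We remove the requirement. We propose a balanced estimator and a confidence interval that is valid however weak the proxies are, provided the nuisance errors are $o(n^{-1/4})$, where $n$ is the number of transitions. The error is governed by an explicit modulus, and a local lower bound shows that its order cannot be improved. This gives a necessary and sufficient condition for root-$n$ estimation. For $\beta$-smooth models in dimension $d$ whose proxy strength vanishes to order at most $m$, with $\beta>d+m$, we also construct the nuisance estimators and prove that the minimax rate is $n^{-(\beta+1)/(2\beta+2m+1)}$.
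\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) is the task of estimating the long-run reward of one policy from data collected under another. It is the basic inferential step of offline reinforcement learning (RL). When actions are recorded correctly, doubly robust estimators are root-$n$ consistent and asymptotically normal once their nuisance errors are $o(n^{-1/4})$ (Kallus and Uehara, 2022).

In health records and similar sources, the recorded action can differ from the action taken. Bian, Zhou and Cui (2026) introduced OPE with such hidden actions. They showed that the recorded action, the reward and the next state together identify the policy value, and that their estimator, LURE, is multiply robust and asymptotically normal. Their error bound and limit theorem assume \emph{separation}: at every state, the two actions must differ by a fixed amount both in mean reward and in the mean of a feature of the next state. LURE divides by these two contrasts.

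Separation is restrictive. If the state space is connected and the mean reward is continuous, it forces the same action to have the larger immediate reward at every state. A treatment that helps some patients and harms others violates it. So does a treatment with no immediate effect in some subgroup.

Related work on static problems also relies on proxies that are informative at every covariate value. Building on the identification argument of Hu (2008), Zhou and Tchetgen Tchetgen (2024) developed semiparametric theory for a hidden treatment. Egami and Shin (2026) and Guo et al.\ (2026) extended it to more proxies and to general functionals. DiTraglia and Garc\'ia-Jimeno (2019) pointed out, in an instrumental variable model, that misclassification probabilities are weakly identified when the treatment effect is small. We know of no rate-optimal result, static or sequential, for a hidden treatment whose proxies degenerate on part of the state space.

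Our weights come from minimax linear estimation. The duality between balancing weights and a modulus of continuity is due to Donoho (1994). It was developed for treatment effects by Armstrong and Koles\'ar (2021) and Hirshberg and Wager (2021), and localized around a pilot estimate by Ignatiadis and Wager (2022). The closest analogue of our rates is the work of Mou et al.\ (2023) on bandits with observed actions and poor overlap; see also Khan and Tamer (2010). These papers on moduli concern linear functionals. In our problem the value is a nonlinear functional of a latent transition kernel, and the coefficients of the balancing problem are themselves latent.

\head{Challenges and contributions}
Without separation, both the variance and the second-order remainder of LURE involve reciprocals of functions that may vanish. We first construct estimating functions with a free weight and no proxy contrast in any denominator. Their remainder grows with the weight no faster than the sampling error bound does. As a result, the $n^{-1/4}$ threshold suffices at every proxy strength (Theorems~\ref{thm:error} and~\ref{thm:normal}).

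Second, we construct a perturbation that changes the policy value but leaves the recorded action's joint law with the reward, and with the next state, unchanged. It gives a matching lower bound (Theorem~\ref{thm:lower}) and an exact criterion for root-$n$ estimation. For example, when misclassification probabilities are constant, the proxies need only be informative on a set of positive probability.

Third, for smooth models we prove the required nuisance rates and determine the minimax rate (Theorem~\ref{thm:smooth}). When the reward contrast may cross zero transversally, this rate is $n^{-(\beta+1)/(2\beta+3)}$. Our upper bounds also weaken conditional independence of the reward and the next state to a single zero-covariance condition.

\head{Organization}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:model} and~\ref{sec:est} treat identification and construct the estimator. Section~\ref{sec:theory} gives the general theory, Section~\ref{sec:smooth} applies it to smooth models, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

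\section{Preliminaries}\label{sec:prelim}

Consider a time-homogeneous Markov decision process (MDP) with actions $a\in\{0,1\}$, and write $\ba=1-a$. Given the past and $S_t=s$, the action $A_t$ equals $a$ with probability $b_a(s)$. The recorded action $\At_t\in\{0,1\}$, the reward $R_t$ and the state $S_{t+1}$ are then drawn from a kernel that depends only on $(s,a)$. We observe $N\ge2$ independent and identically distributed trajectories of $T$ transitions $O=(S,\At,R,S')$, and put $n=NT$.

Let $P$ be the average of the laws of $S_1,\dots,S_T$. The symbols $\E$ and $\|\cdot\|$ denote the expectation and the $L_2$ norm for one transition with $S\sim P$, and $\Pn$ is the sample average. We often omit the argument $S$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

The target policy $\pi_a(s)$, its initial law $p_e$ and the discount factor $\gamma\in[0,1)$ are known. Let $Q_a(s)$ be the $Q$-function of $\pi$ and let $V^\pi=\sum_a\pi_aQ_a$. The target is
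\[
V(\pi)=\E^\pi\sum_{t\ge1}\gamma^{t-1}R_t=\E_{p_e}V^\pi .
\]
Let $\omega_a(s)$ be the density of the normalized discounted visitation of $(s,a)$ under $\pi$ with respect to $b_a(s)P(ds)$. For any bounded $\wh Q$, put $\wh V^\pi=\sum_a\pi_a\wh Q_a$, and define the Bellman residual $e_a=\E[R+\gamma\wh V^\pi(S')\mid S,A=a]-\wh Q_a$. The series $\sum_t\gamma^{t-1}\E^\pi e_{A_t}(S_t)$ telescopes, which gives the standard identity
\begin{equation}\label{eq:tel}
V(\pi)-\E_{p_e}\wh V^\pi=\frac1{1-\gamma}\sum_a\E[b_a\omega_ae_a].
\end{equation}

\section{RL with Unobserved Action and Weak Proxies}\label{sec:model}

The proxies $X$ and $Z$ are known functions of $(S,R,S')$, and $R$, $X$, $Z$ are bounded. Bian et al.\ (2026) use $X=R$ and $Z=l(S')$ for a known $l$. Write $\theta_a(s)$, $x_a(s)$ and $z_a(s)$ for the means of $\At$, $X$ and $Z$ given $S=s$ and $A=a$. Define
\[
\Delta_a=\theta_a-\theta_\ba,\qquad G_a=Q_a-Q_\ba,\qquad D=(x_1-x_0)(z_1-z_0).
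\]
We call $D$ the \emph{proxy strength}. Separation of the proxies means $|D|\ge c$.

\begin{assumption}\label{as:model}
(i) (Coverage) For both actions, $b_a>0$, and $\omega_a$ exists and is at most $C$.
(ii) (Proxies) $\At$ is independent of $(R,S')$ given $(S,A)$, and $\Cov(X,Z\mid S,A)=0$.
(iii) (Surrogate) $\theta_1-\theta_0\ge c$, and $\theta_0,\theta_1$ belong to a known class $\Theta$.
\end{assumption}

There is no relevance condition on $X$ or $Z$. Part (ii) also allows the reward to be a function of the next state, since $X$ and $Z$ may be two conditionally uncorrelated features of $S'$.

Let $\mathcal K$ be a known convex symmetric set of bounded functions that contains $\Theta-\Theta$, and let $\mathcal H$ be its linear span. The \emph{unrestricted} case, in which $\Theta$ and $\mathcal K$ consist of all bounded functions, is that of Bian et al.\ (2026). Other examples are H\"older balls and finite-dimensional spaces.

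\begin{theorem}[Identification]\label{thm:id}
Under Assumption~\ref{as:model}, the law of $O$ determines $V(\pi)$ if every $f\in\mathcal K$ with $Df=0$ $P$-a.e.\ satisfies $G_1f=0$ $P$-a.e.
\end{theorem}

Thus the proxies may fail on a null set, at states where the action does not affect the value, or at states to which $\theta$ can be extrapolated within $\Theta$.

For estimation, put
\[
u_a=\frac{\omega_a}{(1-\gamma)\Delta_a},\qquad k_a=u_aG_a,\qquad \nu_a(ds)=b_\ba(s)P(ds).
\]
Write $\langle\cdot,\cdot\rangle_a$ and $\|\cdot\|_a$ for the inner product and norm of $L_2(\nu_a)$. For weights $g=(g_0,g_1)$ in $L_2(P)$, define
\begin{equation}\label{eq:psi}
\psi_g(O)=\sum_a(\At-\theta_\ba)\Big\{u_a\big[R+\gamma V^\pi(S')-Q_a\big]+g_a(X-x_a)(Z-z_a)\Big\}.
\end{equation}
The factor $\At-\theta_\ba$ removes, on average, the transitions with action $\ba$. An error in $\theta_\ba$ lets some of them through, and the term with weight $g_a$ measures this error. Triple products of this kind appear in Zhou and Tchetgen Tchetgen (2024). Here their coefficient is left free.

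A hat denotes substitution of working functions $\wh\theta,\wh x,\wh z,\wh\omega,\wh Q$, and $\delta$ denotes the error, as in $\delta\theta_a=\wh\theta_a-\theta_a$. For an action-indexed function we write $|v|=\max_a|v_a(S)|$.

\begin{theorem}\label{thm:bias}
Under Assumption~\ref{as:model}, $\E[\psi_g\mid S]=0$. If the working functions are fixed, are bounded by $C$, and satisfy $\wh\theta_1-\wh\theta_0\ge c$, then
\[
\E_{p_e}\wh V^\pi+\E\wh\psi_g-V(\pi)=\sum_a\big\langle\wh k_a-g_a\wh D,\ \delta\theta_\ba\big\rangle_a+O(I(g)),
\]
where
\[
I(g)=\E\Big[(|\delta\omega|+|\delta\theta|)\,|e|+|g|\big(|\delta\theta||\delta x|+|\delta\theta||\delta z|+|\delta x||\delta z|\big)\Big].
\]
The implied constant involves no lower bound on $|D|$ or $|\wh D|$.
\end{theorem}

The choice $g_a=\wh k_a/\wh D$ cancels the linear term but can have infinite variance. We therefore balance this term against the size of $g$.

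\section{Estimation Procedure}\label{sec:est}

Fix a sequence $\varepsilon_n$ with $n^{1/2}\varepsilon_n\to\infty$ and $n^{1/4}\varepsilon_n\to0$. The default is $\varepsilon_n=n^{-1/4}/\log n$. The set of plausible errors in $\wh\theta_a$ is
\[
\mathcal F_n=\{f\in\mathcal K:\|f\|_\infty\le\varepsilon_n\}.
\]
We assume that $\mathcal F_n$ is closed in $L_2(P)$, as it is in the examples above. Data-dependent choices are taken to be measurable.

\head{Modulus}
Define
\begin{equation}\label{eq:rho}
\Omega_{n,a}=\sup\big\{\langle k_a,f\rangle_a: f\in\mathcal F_n,\ \|Df\|_a\le n^{-1/2}\big\},\qquad
\rho_n=n^{-1/2}+\Omega_{n,0}+\Omega_{n,1}.
\end{equation}
The objective is the first-order change in value caused by an error $f$ in $\theta_\ba$. The constraint says that the error is too small to be detected through the proxies.

\head{Balancing weights}
With $\lambda=n\rho_n$, let $f_{n,a}$ maximize the concave function
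\begin{equation}\label{eq:L}
L_a(f)=\langle k_a,f\rangle_a-\frac\lambda2\|Df\|_a^2
\end{equation}
over $\mathcal F_n$. The oracle weights and their worst-case bias are
\[
g_{n,a}=\lambda Df_{n,a},\qquad B_{n,a}=\sup_{f\in\mathcal F_n}\langle k_a-g_{n,a}D,f\rangle_a,\qquad B_n=B_{n,0}+B_{n,1}.
\]
In the unrestricted case, $g_{n,a}$ is $k_a/D$ truncated at $\pm\lambda\varepsilon_n|D|$, and is zero where $D=0$. Replacing $(k_a,D,\nu_a)$ by estimates $(\wh k_a,\wh D,\wh\nu_a)$ throughout defines $\wh\rho$, $\wh g$ and $\wh B$.

\head{Cross-fitting procedure}
Following Chernozhukov et al.\ (2018), split the trajectories into two folds whose sizes differ by at most one. For each fold, compute the nuisance estimates and $\wh g$ from the other fold, and add the fold average of $\wh\psi_{\wh g}$ to $\E_{p_e}\wh V^\pi$. The \emph{balanced estimator} $\wh V(\pi)$ is the average of the two results, weighted by fold size. Average the two values of $\wh B$ and of $\wh\rho$ in the same way, and put $\wh\sigma^2=\Pn\wh\psi_{\wh g}^2$. For any fixed $\eta>0$, the confidence interval is
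\begin{equation}\label{eq:CI}
\wh V(\pi)\pm\big(\wh B+\eta\wh\rho+z_{\alpha/2}\,\wh\sigma/\sqrt n\big),
\end{equation}
where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.

\section{Theory}\label{sec:theory}

Limits are taken as $n\to\infty$. Unless stated otherwise, the model may change with $n$ while the constants stay fixed, so the conclusions are uniform.

\begin{assumption}[Regularity conditions]\label{as:reg}
(i) The estimates $\wh\theta,\wh x,\wh z,\wh\omega,\wh Q$ are bounded by $C$, and $\wh\theta_1-\wh\theta_0\ge c$.
(ii) $\Var\{\sum_{t\le T}\phi(S_t)\}\le CT\|\phi\|^2$ for every $\phi\in L_2(P)$.
\end{assumption}

Part (ii) holds when $T$ is bounded. It also holds for stationary chains with summable maximal correlations.

\begin{assumption}[Nuisance rates]\label{as:rate}
We have $b_a\ge c$ and, with probability tending to one, for both folds and both actions,
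\begin{gather*}
\delta\theta_a\in\mathcal F_n,\qquad
\|\delta x_a\|_\infty+\|\delta z_a\|_\infty+\|d\wh\nu_a/d\nu_a-1\|_\infty\le C\varepsilon_n,\\
\|\delta\omega_a\|+\|\delta Q_a\|+\|\delta V^\pi(S')\|\le C\varepsilon_n .
\end{gather*}
\end{assumption}

The exponent $1/4$ is the one used by Bian et al.\ (2026). We add the state--action law to the nuisance functions, and measure the errors in the first line in supremum norm. The condition is substantive where $D$ is small, and Section~\ref{sec:smooth} verifies it for smooth models. Let $\sigma_n=\|\psi_{g_n}\|$.

\begin{theorem}[Error Bound]\label{thm:error}
Under Assumptions~\ref{as:model}, \ref{as:reg} and~\ref{as:rate},
\[
\wh V(\pi)-V(\pi)=\Pn\psi_{g_n}+\Lambda_n+o_p(\rho_n),
\]
where $|\Lambda_n|\le\wh B$ with probability tending to one. Moreover $\wh B=B_n+o_p(\rho_n)$, $B_n\le\rho_n$ and $\sigma_n\le C\sqrt n\rho_n$. Hence $\wh V(\pi)-V(\pi)=O_p(\rho_n)$.
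\end{theorem}

No condition is placed on the size of $D$ or on its zero set. When the proxies are separated, balancing can be skipped and $L_2$ rates suffice.

\begin{corollary}[Multiple Robustness]\label{cor:mr}
Let Assumptions~\ref{as:model} and~\ref{as:reg} hold, let $|D|,|\wh D|\ge c$, and use the weights $\wh k_a/\wh D$.

(i) The estimator is consistent if at least two of $\wh\theta,\wh x,\wh z$ are $L_2$-consistent and, in addition, either $\|e\|=o_p(1)$ or both $\wh\omega$ and $\wh\theta$ are $L_2$-consistent.

(ii) If $\delta\theta,\delta x,\delta z,\delta\omega,e$ have norms $o_p(n^{-1/4})$ and $\|\delta Q\|+\|\delta V^\pi(S')\|=o_p(1)$, then $\sqrt n\{\wh V(\pi)-V(\pi)\}\to_d\mathcal N(0,\|\psi_{k/D}\|^2)$.
\end{corollary}

Part (i) covers the four consistency patterns in Corollary 1 of Bian et al.\ (2026), because $e=\gamma e_M-\delta x$ when $X=R$, where $e_M$ is their continuation-value error. It also drops the condition on $e_M$ from their fourth pattern.

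\head{Asymptotic normality}
We return to the balanced estimator. Define
\begin{equation}\label{eq:kappa}
\kappa=\max_a\ \sup\big\{\langle k_a,f\rangle_a: f\in\mathcal H,\ \|Df\|_a\le1\big\}.
\end{equation}
If $\kappa<\infty$, the Riesz theorem gives a unique $g_a^*$ in the $L_2(\nu_a)$ closure of $D\mathcal H$ such that $\langle k_a,f\rangle_a=\langle g_a^*,Df\rangle_a$ for all $f\in\mathcal H$.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Assume the conditions of Theorem~\ref{thm:error}.

(i) If $\liminf\sigma_n/(\sqrt n\rho_n)>0$, then $\sqrt n\{\wh V(\pi)-V(\pi)-\Lambda_n\}/\wh\sigma\to_d\mathcal N(0,1)$.

(ii) In all cases, the interval \eqref{eq:CI} has asymptotic coverage at least $1-\alpha$ and length $O_p(\rho_n)$.

(iii) Suppose that the model and $P$ do not change with $n$. If $\kappa<\infty$, then
\[
\sqrt n\{\wh V(\pi)-V(\pi)\}\to_d\mathcal N(0,\|\psi_{g^*}\|^2),\qquad \wh\sigma\to_p\|\psi_{g^*}\|.
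\]
If $\kappa=\infty$, then $\sqrt n\rho_n\to\infty$.
\end{theorem}

In the unrestricted case, with the convention $0/0=0$, the condition $\kappa<\infty$ reads
\begin{equation}\label{eq:moment}
\E\left[\frac{(\omega_0^2+\omega_1^2)(Q_1-Q_0)^2}{(x_1-x_0)^2(z_1-z_0)^2}\right]<\infty .
\end{equation}
Uniform separation is thus replaced by one moment condition. If $\mathcal H$ consists of the constants, $P(D\ne0)>0$ is enough.

Condition \eqref{eq:moment} also shows why the sequential problem is harder than the static one. If $\gamma=0$ and $X=R$, then $Q_1-Q_0=x_1-x_0$ and the reward contrast cancels. If $\gamma>0$, an action can matter for the future at exactly the states where its reward reveals nothing about it.

\head{Optimality}
Let $\mu_a(\cdot\mid s)$ be the law of $(R,S')$ given $(s,a)$, with marginals $\mu_a^R$ and $q_a$. A lower bound must exclude models in which $(R,S')$ reveals the action exactly. We use the following conditions.

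\begin{assumption}[Nondegeneracy]\label{as:lower}
We have $X=R$, $Z=l(S')$ and $\mu_a=\mu_a^R\otimes q_a$. For all $s$ and $a$,
\[
\mu_\ba\le C\mu_a,\qquad b_a\ge c,\qquad c\le\theta_a\le1-c,\qquad \Var(X\mid s,a),\ \Var(Z\mid s,a)\ge c .
\]
The law of $S_t$ under $\pi$ is at most $CP$ for every $t$, and $\theta_a+c\mathcal F_n\subset\Theta$.
\end{assumption}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let a model $M$ satisfy Assumptions~\ref{as:model} and~\ref{as:lower}, and fix $\alpha_0\in(0,1)$. There is $c_1>0$ such that, for all large $n$, some model $M'$ has the following properties.

(i) $M'$ satisfies Assumption~\ref{as:model}, and its state sequence has the same law as under $M$. The nuisance functions of $M$, used as estimates, satisfy Assumption~\ref{as:rate} under $M'$. The constants in these assumptions may change but do not depend on $n$.

(ii) The laws of the dataset under $M$ and $M'$ are within $\alpha_0$ in total variation, and $V_{M'}(\pi)-V_M(\pi)\ge c_1\rho_n$.

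(iii) If, at every state,
\begin{equation}\label{eq:faith}
\chi^2(\mu^R_\ba\,\|\,\mu_a^R)\,\chi^2(q_\ba\,\|\,q_a)\le CD^2,\qquad a=0,1,
\end{equation}
then $\At$, $R$ and $S'$ are mutually independent given $(S,A)$ under $M'$.
\end{theorem}

Consider any procedure, even one that is given the nuisance functions of $M$. Under one of the two models, its error is at least $c_1\rho_n/2$ with probability at least $(1-\alpha_0)/2$. An interval with coverage $1-\alpha$ under both models has length at least $c_1\rho_n$ with $M$-probability at least $1-2\alpha-\alpha_0$. The balanced estimator and the interval \eqref{eq:CI} are therefore optimal in order at every such model. In particular, root-$n$ estimation, uniformly over these local alternatives, is possible if and only if $\kappa<\infty$.

Condition \eqref{eq:faith} says that the chosen features capture the difference between the actions. It holds, for example, for binary rewards when $|z_1-z_0|\ge c$. In that case the stronger independence assumption of Bian et al.\ (2026) cannot improve the rate.

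\section{Smooth MDPs}\label{sec:smooth}

This section makes no assumption on nuisance estimators. Let the state space be $[0,1]^d$, let $T$ be fixed, let $0<\gamma<1$, and let $p_e$ have a bounded density. The policy $\pi$ is arbitrary. Take $X=R\in[0,1]$ and $Z=l(S')$, where $l$ is bounded and not almost everywhere constant. The $C^\beta$ norm controls the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older seminorm, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

Let $p_1$ be the initial state density of the data. Let $\mathcal P_\beta$ be the class of models in which
\begin{itemize}
\item $\At$, $R$ and $S'$ are mutually independent given $(S,A)$;
\item $p_1$, $b_a$, $\theta_a$, $x_a$ and the density $(s,s')\mapsto q_a(s'\mid s)$ have $C^\beta$ norm at most $L$;
\item $p_1$, $b_a$ and $\theta_1-\theta_0$ are at least $c_0>0$.
\end{itemize}
For an integer $m\ge1$, let $\mathcal P_{\beta,m}$ be the subclass in which
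\begin{equation}\label{eq:order}
\max_{0\le|j|\le m}|\partial^jD(s)|\ge c_0\quad\text{for all }s .
\end{equation}
The case $m=1$ includes a reward contrast that changes sign with nonzero gradient while the next-state feature stays separated. The case $m=2$ allows both contrasts to cross zero in this way, at the same states or at different ones.

\begin{theorem}[Minimax Rate]\label{thm:smooth}
Put $r_n=n^{-(\beta+1)/(2\beta+2m+1)}$, and assume $\beta>d+m$ in (i) and (ii).

(i) Let $\mathcal K$ be the $C^\beta$ ball of radius $2L$. There are nuisance estimators such that, uniformly over $\mathcal P_{\beta,m}$, $\wh V(\pi)-V(\pi)=O_p(r_n)$, and the interval \eqref{eq:CI} has asymptotic coverage at least $1-\alpha$ and length $O_p(r_n)$.

(ii) If $L$ is large enough and $c_0$ is small enough, then for some $c_1>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde V}\ \sup_{\mathcal P_{\beta,m}}\Pr\big(|\widetilde V-V(\pi)|\ge c_1r_n\big)\ge\tfrac14,
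\]
where the infimum is over all estimators.

(iii) Let $\beta>d$, and consider the models in $\mathcal P_\beta$ with constant $\theta_0,\theta_1$ and $\|D\|_\infty\ge c_0$. Let $\mathcal K$ be the constants. There are nuisance estimators for which the root-$n$ limit in Theorem~\ref{thm:normal}(iii) holds at each of these models.
\end{theorem}

The exponent does not depend on $d$, and it is below $1/2$ for every finite $\beta$. Over these classes, a sign change in the reward contrast therefore rules out root-$n$ estimation, although the loss shrinks as smoothness grows. In part (iii), by contrast, $D$ may vanish on most of the state space.

\section{Discussion}\label{sec:disc}

Inference with hidden actions does not require separated proxies. Its difficulty is determined by the modulus $\rho_n$, which compares the effect of a misclassification error on the value with its visibility through the proxies.

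Our optimality statements are up to constant factors, and we do not claim that $\psi_{g^*}$ has the smallest possible variance. We treat binary actions and keep the requirement that the recorded action is informative. The class $\mathcal K$ must be specified. The nuisance estimator in Theorem~\ref{thm:smooth} is a minimum-distance construction whose computation we do not address. The minimax rate for $\beta\le d+m$ remains open.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89:1141--1177.
\item Bian, Z., Zhou, Y., and Cui, Y. (2026). Learning from the unseen: Offline reinforcement learning with hidden actions. arXiv:2607.25241.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.
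\item DiTraglia, F. J. and Garc\'ia-Jimeno, C. (2019). Identifying the effect of a mis-classified, binary, endogenous regressor. \emph{Journal of Econometrics}, 209:376--390.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270.
\item Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294.
\item Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227.
\item Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{Journal of Econometrics}, 144:27--61.
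\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the American Statistical Association}, 117:1149--1166.
\item Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 70:3282--3302.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78:2021--2042.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability}, 2:620--628.
\item Mou, W., Ding, P., Wainwright, M. J., and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
\item Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference with a hidden treatment. arXiv:2405.09080, revised June 2026.
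\end{list}

\appendix
\section{Auxiliary Results and Proofs}

\subsection{Lemmas}

\begin{lemma}\label{lem:clt}
Let Assumption~\ref{as:reg}(ii) hold.

(a) The average of $\phi(O)$ over a fold, or over the sample, has variance at most $C\|\phi\|^2/n$.

(b) Suppose that $\E[\phi_n\mid S]=0$, $\|\phi_n\|=O(v_n)$ and $\|\phi_n\|_\infty=o(\sqrt n\,v_n)$. Then $\Pn\phi_n^2=\|\phi_n\|^2+o_p(v_n^2)$. If also $\liminf\|\phi_n\|/v_n>0$, then $\sqrt n\,\Pn\phi_n/\|\phi_n\|\to_d\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Along a trajectory, the variables $\phi(O_t)-\E[\phi\mid S=S_t]$ are martingale differences, so their sum has variance at most $T\|\phi\|^2$. Assumption~\ref{as:reg}(ii) controls the sum of the conditional means. Independence of the trajectories gives (a).

By (a), $\Var(\Pn\phi_n^2)\le C\|\phi_n\|_\infty^2\|\phi_n\|^2/n=o(v_n^4)$, which is the first claim of (b). For the second, list the transitions trajectory by trajectory. The variables $\phi_n(O)/(\sqrt n\|\phi_n\|)$ form a martingale difference array. They are bounded by a deterministic sequence tending to zero, and their squares sum to $1+o_p(1)$. The sum of any such array is asymptotically standard normal (McLeish, 1974, Theorem 2.3).
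\end{proof}

\begin{lemma}\label{lem:weights}
Let Assumption~\ref{as:model} hold with $b_a\ge c$.

(a) The maximizer $f_{n,a}$ exists, and
\begin{gather*}
\|Df_{n,a}\|_a\le n^{-1/2},\qquad B_{n,a}=\langle k_a-g_{n,a}D,f_{n,a}\rangle_a\le\Omega_{n,a},\\
\|g_{n,a}\|_a\le\sqrt n\rho_n,\qquad \|g_{n,a}\|_\infty\le Cn\rho_n\varepsilon_n .
\end{gather*}

(b) Uniformly over estimates that satisfy the bounds in Assumptions~\ref{as:reg}(i) and~\ref{as:rate},
\[
\wh\rho/\rho_n\to1,\qquad\|\wh g_a-g_{n,a}\|=o(\sqrt n\rho_n),\qquad\wh B-B_n=o(\rho_n).
\]
\end{lemma}

\begin{proof}
Fix $a$ and drop it from the notation. The set $\mathcal F_n$ is weakly compact and $L$ is concave and continuous, so a maximizer $f_n$ exists. It satisfies the first-order condition
\begin{equation}\label{eq:foc}
\langle k-\lambda D^2f_n,\ f-f_n\rangle\le0\qquad(f\in\mathcal F_n).
\end{equation}
Hence the supremum defining $B_{n,a}$ is attained at $f_n$. Put $y=\sqrt n\|Df_n\|_\nu$. The function $f_n/\max(1,y)$ is feasible in \eqref{eq:rho}, so
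\[
0\le B_{n,a}=\langle k,f_n\rangle-\rho_ny^2\le\Omega_{n,a}\max(1,y)-\rho_ny^2 .
\]
Since $\Omega_{n,a}<\rho_n$, this forces $y\le1$, and (a) follows. The same argument applies to the estimated problem, with objective $\wh L$ and maximizer $\wh f$.

For (b), we have $\|\wh k-k\|\le C\varepsilon_n$ and $\|\wh D-D\|_\infty\le C\varepsilon_n$. Uniformly in $f\in\mathcal F_n$, it follows that
\begin{equation}\label{eq:stab}
\Big|\int\wh kf\,d\wh\nu-\int kf\,d\nu\Big|+\Big|\|\wh Df\|_{\wh\nu}-\|Df\|_\nu\Big|\le C\varepsilon_n^2=o(n^{-1/2}).
\end{equation}
A feasible function for either modulus is therefore feasible for the other after division by $1+C\sqrt n\varepsilon_n^2$. This gives $\wh\rho/\rho_n\to1$.

By (a) and \eqref{eq:stab}, both norms in \eqref{eq:stab} are $O(n^{-1/2})$ at $f_n$ and at $\wh f$. Thus $\wh L-L=o(\rho_n)$ at these two points. Using \eqref{eq:foc} and then $\wh L(f_n)\le\wh L(\wh f)$,
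\[
\frac\lambda2\|D(\wh f-f_n)\|_\nu^2\le L(f_n)-L(\wh f)\le o(\rho_n).
\]
So $\|D(\wh f-f_n)\|=o(n^{-1/2})$. With $\wh\lambda=n\wh\rho$, each term of
\[
\wh g-g_n=\wh\lambda(\wh D-D)\wh f+(\wh\lambda-\lambda)D\wh f+\lambda D(\wh f-f_n)
\]
has norm $o(\sqrt n\rho_n)$. Finally, $B_{n,a}=L(f_n)-\frac\lambda2\|Df_n\|_\nu^2$, the same formula holds with hats, and each of the two terms differs from its estimate by $o(\rho_n)$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $M$ satisfy Assumptions~\ref{as:model} and~\ref{as:lower}. Fix $a$ and a function $f$ with $\varepsilon=\|f\|_\infty$ sufficiently small. There is a model $M'$ satisfying Assumption~\ref{as:model}(i)--(ii), with $\theta'_\ba=\theta_\ba+f$, $\theta_a'=\theta_a$ and the same law of the state sequence, such that:

(a) the Kullback--Leibler divergence of the dataset law under $M'$ from that under $M$ is at most $Cn\|Df\|^2$;

(b) $V_{M'}(\pi)-V_M(\pi)=\langle k_a,f\rangle_a+O(\varepsilon^2)$;

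(c) the functions $b,x,z,Q,\omega$ change by $O(\varepsilon)$ in supremum norm.

Under \eqref{eq:faith}, $M'$ can be chosen with $R$ and $S'$ independent given $(S,A)$.
\end{lemma}

\begin{proof}
\emph{Construction.} At each state, let $\Xi$ be the signed measure
\[
\Xi=\frac{D\,(X-x_a)(Z-z_a)}{\Var(X\mid s,a)\Var(Z\mid s,a)}\,\mu_a .
\]
Under \eqref{eq:faith}, take instead $\Xi=(\mu_a^R-\mu_\ba^R)\otimes(q_a-q_\ba)$. In both cases the two marginals of $\Xi$ vanish, and
\[
\int XZ\,d\Xi=D,\qquad|\Xi|\le C\mu_a,\qquad\int(d\Xi/d\mu_a)^2\,d\mu_a\le CD^2 .
\]
Keep the initial law and $\mu_\ba$, keep $\At$ independent of $(R,S')$ given $(S,A)$, and set
\begin{gather*}
b'_\ba=\frac{b_\ba\Delta_a}{\Delta_a-f},\qquad b_a'=1-b'_\ba,\qquad\tau=\frac{b_\ba f}{b_a\Delta_a-f},\\
\mu_a'=(1+\tau)\mu_a-\tau\mu_\ba+\tau(1+\tau)\Xi .
\end{gather*}
Since $|\tau|\le C|f|$, we have $|\mu_a'-\mu_a|\le C\varepsilon\mu_a$. So $\mu_a'$ is a probability measure for small $\varepsilon$. Under it, the mean of $XZ$ is
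\[
(1+\tau)x_az_a-\tau x_\ba z_\ba+\tau(1+\tau)D=\{(1+\tau)x_a-\tau x_\ba\}\{(1+\tau)z_a-\tau z_\ba\}.
\]
Thus $X$ and $Z$ remain uncorrelated, and $D'=(1+\tau)^2D$. For the second choice of $\Xi$, the same algebra shows that $\mu_a'$ is the product of its marginals.

\emph{Proof of (a).} Direct calculation gives
\[
b_a'(1+\tau)=b_a,\qquad b'_\ba-b_a'\tau=b_\ba,\qquad b'_\ba(\theta_\ba+f)-b_a'\tau\theta_a=b_\ba\theta_\ba .
\]
Hence the laws of $(\At,R,S')$ given $S$ under $M'$ and $M$ differ by exactly
\[
b_a\tau\,\mathrm{Ber}(\theta_a)\otimes\Xi .
\]
This measure has zero $S'$-marginal, so the state sequence has the same law in both models. The conditional law under $M$ is at least $b_a\mathrm{Ber}(\theta_a)\otimes\mu_a$. The conditional $\chi^2$ divergence is therefore at most $C\tau^2D^2\le Cf^2D^2$. It bounds the conditional Kullback--Leibler divergence, and the chain rule gives (a).

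\emph{Proof of (b).} The Bellman equation gives $\|Q'-Q\|_\infty\le C\varepsilon$. Apply \eqref{eq:tel} under $M$ with $\wh Q=Q'$. Then $e_\ba=0$ and, because $\Xi$ has zero marginals,
\[
e_a=-\tau\int\{R+\gamma V^\pi_{M'}(S')\}\,d(\mu_a-\mu_\ba)=-\tau G_a+O(\varepsilon^2).
\]
Since $b_a\tau=b_\ba f/\Delta_a+O(\varepsilon^2)$, this proves (b).

\emph{Proof of (c).} Only $\omega$ remains. The state kernel under $\pi$ changes by a factor in $[1-C\varepsilon,1+C\varepsilon]$. The $P$-density of the law of $S_t$ under $\pi$ therefore changes by at most $C\{(1+C\varepsilon)^{t-1}-1\}$. The sum of these bounds with weights $\gamma^{t-1}$ is $O(\varepsilon)$. As $b\ge c$ and $b'-b=O(\varepsilon)$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\beta>m\ge1$. Suppose that $D$ and $f$ have $C^\beta$ norms at most $C$ on $[0,1]^d$ and that $D$ satisfies \eqref{eq:order}. For all $h$ below a constant, with Lebesgue norms,
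\[
\|f\|_{L_1}\le C\big(h^{\beta+1}+h^{1/2-m}\|Df\|_{L_2}\big),\qquad
\|f\|_\infty\le C\big(h^\beta+h^{-m}\|Df\|_\infty\big).
\]
\end{lemma}

\begin{proof}
\emph{One dimension.} Let $J_0$ be an interval whose length is between two positive constants, and suppose $|D^{(j)}|\ge c$ on $J_0$ for some $j\le m$. Let $E$ consist of its endpoints and the zeros of $D,\dots,D^{(j-1)}$. By Rolle's theorem, $E$ has at most $K=2+m(m+1)/2$ points. Let $\xi(y)$ be the distance from $y$ to $E$.

We show by downward induction on $i$ that $|D^{(i)}(y)|\ge c\,\xi(y)^{j-i}$. This holds for $i=j$. For $i<j$, neither $D^{(i)}$ nor $D^{(i+1)}$ vanishes at distance less than $\xi(y)$ from $y$, so $|D^{(i)}|$ is monotone there. Move a distance $\xi(y)/2$ in the direction in which it decreases. Along the way $\xi\ge\xi(y)/2$, so
\[
|D^{(i)}(y)|\ge\frac{\xi(y)}2\cdot c\Big(\frac{\xi(y)}2\Big)^{j-i-1}.
\]
This completes the induction. In particular $|D|\ge c\,\xi^m$. On $J_h=\{\xi\ge h\}$, this bound and the Cauchy--Schwarz inequality give
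\begin{equation}\label{eq:good}
\int_{J_h}|f|\le Ch^{1/2-m}\|Df\|_{L_2(J_0)},\qquad\sup_{J_h}|f|\le Ch^{-m}\|Df\|_\infty .
\end{equation}

The rest of $J_0$ is covered by at most $K$ intervals $J\subset J_0$ of length $4Kh$. Each set $J\cap J_h$ has measure at least $2Kh$ and at most $K+1$ components, so it contains an interval $J'$ of length $h$. On $J$, the function $f$ is within $Ch^\beta$ of a Taylor polynomial $p$ of degree less than $\beta$. By scaling and equivalence of norms on polynomials, $\sup_J|p|\le Ch^{-1}\int_{J'}|p|$. Hence
\[
\sup_J|f|\le Ch^\beta+Ch^{-1}\int_{J'}|f| .
\]
Together with \eqref{eq:good}, this proves both inequalities on $J_0$.

\emph{General dimension.} Partition $[0,1]^d$ into cubes $U$ of small fixed side $\ell\le1/3$. For each cube there is an orthant such that $W=U+[0,\ell]v$ lies in $[0,1]^d$ for every unit vector $v$ in that orthant. A nonzero homogeneous polynomial cannot vanish on an orthant. By \eqref{eq:order} and equivalence of norms, there are therefore $j\le m$ and such a vector $v$ with $|\partial_v^jD|\ge2c$ at the center of $U$, where $c$ does not depend on $\ell$.

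Since $\beta>m$, we have $|\partial_v^jD|\ge c$ throughout $W$ if $\ell$ is small. Every line parallel to $v$ that meets the convex set $W$ meets it in a segment of length between $\ell$ and $\sqrt d$. Apply the one-dimensional result on these segments. This gives the supremum bound directly. For the $L_1$ bound, integrate over the segments using the Cauchy--Schwarz inequality, and sum over the cubes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

For real $y$, write $\E_y[\,\cdot\,]=\E[(\At-y)\,\cdot\mid S]$. Assumption~\ref{as:model}(ii) gives
\begin{equation}\label{eq:quad}
\E_y[1]\,\E_y[XZ]-\E_y[X]\,\E_y[Z]=b_0b_1D\,(\theta_0-y)(\theta_1-y).
\end{equation}
This is the determinant form of the eigenvalue argument of Hu (2008).

Let $M'$ satisfy Assumption~\ref{as:model} and give the same law of $O$ as the true model $M$. Where $D\ne0$, the ordered roots of \eqref{eq:quad} agree in the two models. So $f_a=\theta_a'-\theta_a\in\mathcal K$ satisfies $Df_a=0$, and hence $G_1f_a=0$ almost everywhere. With $Q$ and $V^\pi$ taken from $M$, consider
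\[
\E\big[(\At-\theta'_\ba)\{R+\gamma V^\pi(S')-Q_a\}\mid S\big].
\]
Computed under $M$, it equals $b_\ba f_\ba G_a=0$. Computed under $M'$, it equals $b_a'\Delta_a'e_a'$, where $e'$ is the Bellman residual of $Q$ in $M'$. Thus $e'=0$ almost everywhere, and \eqref{eq:tel} applied under $M'$ gives $V_{M'}(\pi)=V_M(\pi)$. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

Condition the $a$th summand of $\wh\psi_g$ on $S$ and $A$, and use Assumption~\ref{as:model}(ii). The contributions of $A=a$ and $A=\ba$ to its conditional mean given $S$ are
\begin{gather*}
b_a(\wh\Delta_a-\delta\theta_a)\big\{\wh u_ae_a+g_a\,\delta x_a\,\delta z_a\big\},\\
-b_\ba\,\delta\theta_\ba\big\{\wh u_a(e_\ba-\wh G_a)+g_a(x_\ba-\wh x_a)(z_\ba-\wh z_a)\big\}.
\end{gather*}
Both vanish at the true nuisance functions, which proves the first claim. In general,
\[
\wh\Delta_a\wh u_a=\frac{\wh\omega_a}{1-\gamma},\qquad(x_\ba-\wh x_a)(z_\ba-\wh z_a)=\wh D+O(|\delta x|+|\delta z|).
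\]
Summing over $a$ and taking expectations gives
\[
\E\wh\psi_g=\frac1{1-\gamma}\sum_a\E[b_a\wh\omega_ae_a]+\sum_a\langle\wh k_a-g_a\wh D,\delta\theta_\ba\rangle_a+O(I(g)).
\]
Subtracting \eqref{eq:tel} replaces $\wh\omega_a$ by $\delta\omega_a$ in the first sum, which is then $O(I(g))$. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

Fix a fold, with average $\Pn'$. Condition on the other fold and work on the event in Assumption~\ref{as:rate}. The error of the fold estimator is
\begin{equation}\label{eq:dec}
\Pn'\psi_{g_n}+(\Pn'-\E)(\wh\psi_{\wh g}-\psi_{g_n})+\big\{\E_{p_e}\wh V^\pi+\E\wh\psi_{\wh g}-V(\pi)\big\}.
\end{equation}
Lemma~\ref{lem:weights} and $\sqrt n\rho_n\ge1$ give $1+\|g_n\|+\|\wh g\|\le C\sqrt n\rho_n$. In particular $\sigma_n\le C\sqrt n\rho_n$. From \eqref{eq:psi},
\begin{equation}\label{eq:close}
\|\wh\psi_{\wh g}-\psi_{g_n}\|\le C\big\{\varepsilon_n(1+\|g_n\|)+\|\wh g-g_n\|\big\}=o(\sqrt n\rho_n).
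\end{equation}
By Lemma~\ref{lem:clt}(a), the second term of \eqref{eq:dec} is $o_p(\rho_n)$.

Apply Theorem~\ref{thm:bias} to the third term. We have $e_a=\gamma\E[\delta V^\pi(S')\mid S,A=a]-\delta Q_a$ and $b_a\ge c$, so $\|e\|\le C\varepsilon_n$. Therefore
\[
I(\wh g)\le C\varepsilon_n^2(1+\|\wh g\|)\le C\sqrt n\,\varepsilon_n^2\,\rho_n=o(\rho_n).
\]
Replacing $\nu_a$ by $\wh\nu_a$ in the linear term costs at most the same amount. What remains is
\[
\sum_a\int(\wh k_a-\wh g_a\wh D)\,\delta\theta_\ba\,d\wh\nu_a .
\]
Its absolute value is at most the value of $\wh B$ for this fold, because $\pm\delta\theta_\ba\in\mathcal F_n$. Let $\Lambda_n$ be the weighted average of this quantity over the folds. This proves the expansion. The claims on $\wh B$ and $B_n$ follow from Lemma~\ref{lem:weights}, and $\Pn\psi_{g_n}=O_p(\rho_n)$ by Lemma~\ref{lem:clt}(a). \qed

\subsection{Proof of Corollary~\ref{cor:mr}}

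With $\wh g=\wh k/\wh D$, the linear term in Theorem~\ref{thm:bias} is zero and $\wh\psi_{\wh g}$ is bounded. By Lemma~\ref{lem:clt}(a), each fold has error $O(I(\wh g))+O_p(n^{-1/2})$. Under the conditions of (i), every product in $I(\wh g)$ has one factor that is $o_p(1)$ in $L_2$, and its other factors are bounded.

Under (ii), the Cauchy--Schwarz inequality gives $I(\wh g)=o_p(n^{-1/2})$. Also $\|\wh\psi_{\wh g}-\psi_{k/D}\|=o_p(1)$. Use \eqref{eq:dec} with $k/D$ in place of $g_n$, and apply Lemma~\ref{lem:clt} with $v_n=1$. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}

\emph{Part (i).} By Lemma~\ref{lem:weights}(a), $\|\psi_{g_n}\|_\infty\le C(1+n\rho_n\varepsilon_n)=o(n\rho_n)$. So Lemma~\ref{lem:clt}(b) applies with $v_n=\sqrt n\rho_n$. By \eqref{eq:close} and Markov's inequality, $\Pn(\wh\psi_{\wh g}-\psi_{g_n})^2=o_p(v_n^2)$. Hence
\begin{equation}\label{eq:sig}
\wh\sigma=\sigma_n+o_p(\sqrt n\rho_n).
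\end{equation}
Part (i) follows from this, Lemma~\ref{lem:clt}(b) and Theorem~\ref{thm:error}.

\emph{Part (ii).} Equation \eqref{eq:sig} does not use the extra condition in (i). With Lemma~\ref{lem:weights}, it gives the bound on the length. For coverage it suffices to consider subsequences along which the bounded ratio $\sigma_n/(\sqrt n\rho_n)$ converges. If the limit is positive, use (i) and $|\Lambda_n|\le\wh B$. If it is zero, then $\Pn\psi_{g_n}=o_p(\rho_n)$. The absolute error is then at most $\wh B+o_p(\rho_n)$, which is below $\wh B+\eta\wh\rho$ with probability tending to one.

\emph{Part (iii).} Suppose $\kappa<\infty$. Then $1\le\sqrt n\rho_n\le1+2\kappa$, and
\[
L_a(f)=\frac{\|g_a^*\|_a^2-\|g_a^*-\lambda Df\|_a^2}{2\lambda}.
\]
So $g_{n,a}$ is the point of $\lambda D\mathcal F_n$ nearest to $g_a^*$. Since $\lambda\to\infty$ and $\lambda\varepsilon_n\to\infty$, every $f\in\mathcal H$ lies in $\lambda\mathcal F_n$ for large $n$. As $g_a^*$ is in the closure of $D\mathcal H$, we get $\|g_{n,a}-g_a^*\|_a\to0$. By Lemma~\ref{lem:weights}(a),
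\[
B_{n,a}=\lambda^{-1}\langle g_a^*-g_{n,a},\ g_{n,a}\rangle_a=o(n^{-1/2}).
\]
Thus $\Lambda_n=o_p(n^{-1/2})$ and $\sigma_n\to\|\psi_{g^*}\|$. If this limit is positive, apply (i). If it is zero, apply Theorem~\ref{thm:error} and Lemma~\ref{lem:clt}(a). Consistency of $\wh\sigma$ follows from \eqref{eq:sig}.

Suppose $\kappa=\infty$. For any $K$ there are $a$ and $f\in\mathcal H$ with $\|Df\|_a\le1$ and $\langle k_a,f\rangle_a\ge K$. For large $n$, the function $n^{-1/2}f$ is feasible in \eqref{eq:rho}, so $\sqrt n\rho_n\ge K$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\zeta>0$ be a small constant, and choose $a$ with the larger $\Omega_{n,a}$.

Suppose first that $\Omega_{n,a}\ge n^{-1/2}$. Then some feasible $f$ in \eqref{eq:rho} has $\langle k_a,f\rangle_a\ge\Omega_{n,a}/2\ge\rho_n/6$. Apply Lemma~\ref{lem:pert} to $\zeta f$. It gives (i) and (iii), and a divergence of at most $C\zeta^2$. The value increases by at least $\zeta\rho_n/6-C\varepsilon_n^2$, which exceeds $\zeta\rho_n/7$ for large $n$.

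Otherwise $\rho_n\le3n^{-1/2}$. For both actions, replace $\mu_a^R$ by $\{1+\zeta n^{-1/2}(R-x_a)\}\mu_a^R$, and keep the product structure and everything else. Only the nuisance functions $x$ and $Q$ change, and they change by $O(n^{-1/2})=o(\varepsilon_n)$. The divergence is at most $C\zeta^2$ even if the actions are observed. Every mean reward increases by at least $c\zeta n^{-1/2}$, and so does the value.

In both cases, Pinsker's inequality gives (ii) when $\zeta$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

We use $\varepsilon_n=n^{-1/4}/\log n$. In $\mathcal P_\beta$, the density $p$ of $P$ lies between $c_0/T$ and $L$. The discounted state visitation density $p^*$ solves
\begin{equation}\label{eq:flow}
p^*(s')=(1-\gamma)p_e(s')+\gamma\int\sum_a\pi_a(s)q_a(s'\mid s)p^*(s)\,ds,
\end{equation}
so it is bounded. Hence $\omega_a=p^*\pi_a/(pb_a)$ is bounded, and Assumptions~\ref{as:model} and~\ref{as:reg}(ii) hold. The functions $z_a$ and $D$ have bounded $C^\beta$ norms.

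\paragraph*{Step 1: Nuisance estimators.}
Use only the first transition of each training trajectory. These transitions are independent, and their number is of order $n$. Consider the observable functions
\[
p_1(s)\,\E[\At^{i_1}X^{i_2}Z^{i_3}\mid S=s],\qquad
\Gamma_i(s,s')=p_1(s)\sum_ab_a(s)\theta_a(s)^iq_a(s'\mid s),
\]
with all exponents in $\{0,1\}$. Each has bounded $C^\beta$ norm. Each is the density of a measure $\E[Y\mathbf 1(W\in\cdot)]$, where $Y$ is bounded and $W$ has a bounded density in dimension $d'=d$ or $d'=2d$.

Project the empirical version of this measure onto piecewise polynomials of degree less than $\beta$ on a grid of mesh $h$. The bias is $O(h^\beta)$ in supremum norm. Bernstein's inequality and a union bound over the coefficients bound the stochastic error by $C\{\log n/(nh^{d'})\}^{1/2}$ with probability tending to one. Taking $h=(\log n/n)^{1/(2\beta+d')}$ gives uniform errors $C\epsilon_1$ and $C\epsilon_2$ for the two families, where
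\[
\epsilon_1=(\log n/n)^{\beta/(2\beta+d)},\qquad\epsilon_2=(\log n/n)^{\beta/(2\beta+2d)} .
\]

Choose a model $\wh M\in\mathcal P_{\beta,m}$ whose observable functions are within these distances of the estimates, or any member of the class if there is none. Use its nuisance functions as estimates. They satisfy Assumption~\ref{as:reg}(i). With probability tending to one the true model qualifies, and then the observable functions of the two models differ by $O(\epsilon_1)$ and $O(\epsilon_2)$.

Put $w=b_0b_1D$, and let $v$ be either $\theta_0+\theta_1$ or $\theta_0\theta_1$. By \eqref{eq:quad} and $p_1\ge c_0$, both $w$ and $wv$ are Lipschitz functions of the first family. Since $w(\wh v-v)=(\wh w\wh v-wv)-\wh v(\wh w-w)$, we obtain
\begin{equation}\label{eq:Dv}
\|D(\wh v-v)\|_\infty\le C\epsilon_1 .
\end{equation}
Lemma~\ref{lem:interp} with $h=\epsilon_1^{1/(\beta+m)}$ gives $\|\wh v-v\|_\infty\le C\epsilon_1^{\beta/(\beta+m)}$. The roots $\theta_0,\theta_1$ are at least $c_0$ apart in both models, so $\delta\theta$ obeys the same bound.

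Put $\epsilon=\epsilon_1^{\beta/(\beta+m)}+\epsilon_2$. The identities
\[
b_a=\frac{\E[\At\mid S]-\theta_\ba}{\Delta_a},\qquad
x_a=\frac{\E[(\At-\theta_\ba)X\mid S]}{b_a\Delta_a},\qquad
q_a=\frac{\Gamma_1-\theta_\ba\Gamma_0}{p_1b_a\Delta_a}
\]
show that $b$, $x$ and $q$ have uniform errors $O(\epsilon)$. The same then holds for $z$ and $p$, and for $Q$ by the Bellman equation. Subtracting the two versions of \eqref{eq:flow} gives $\|\wh p^*-p^*\|_{L_1}=O(\epsilon)$. Substituting this back, and using that $q$ is bounded, gives the same bound in supremum norm. Therefore $\delta\omega$ and $d\wh\nu_a/d\nu_a-1$ are uniformly $O(\epsilon)$.

The condition $\beta>d+m$ implies $4\beta^2>(2\beta+d)(\beta+m)$ and $4\beta>2\beta+2d$. Hence $\epsilon=o(\varepsilon_n)$. Also $\delta\theta_a\in\mathcal K$. So Assumption~\ref{as:rate} holds uniformly over $\mathcal P_{\beta,m}$.

\paragraph*{Step 2: Upper bounds.}
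Set $h=n^{-1/(2\beta+2m+1)}$. The function $k_a$ is bounded, and $\nu_a$ has a density bounded above and below. By Lemma~\ref{lem:interp}, every feasible $f$ in \eqref{eq:rho} satisfies
\[
\langle k_a,f\rangle_a\le C\big(h^{\beta+1}+h^{1/2-m}n^{-1/2}\big)=2Cr_n .
\]
Since $n^{-1/2}\le r_n$, we get $\rho_n\le Cr_n$. Theorems~\ref{thm:error} and~\ref{thm:normal}(ii) prove (i).

For (iii), choose $\wh M$ in the subclass described there. Then $\wh v-v$ is constant, so \eqref{eq:Dv} and $\|D\|_\infty\ge c_0$ give $|\wh v-v|\le C\epsilon_1$. The rest of Step 1 applies with $\epsilon=\epsilon_1+\epsilon_2$, which is $o(\varepsilon_n)$ for $\beta>d$. As $D$ is continuous and not identically zero, $\kappa<\infty$. Apply Theorem~\ref{thm:normal}(iii).

\paragraph*{Step 3: Lower bound.}
Since $l$ is not almost everywhere constant, there is a smooth $\phi$ with $|\phi|\le1$, $\int\phi=0$ and $\int l\phi\ne0$. Let $s_1$ denote the first coordinate of $s$. Define $M$ by $p_1=1$, $b_a=1/2$, $\theta_0=1/4$, $\theta_1=3/4$, binary rewards, mutual conditional independence, and
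\[
q_a(s'\mid s)=1+(a-\tfrac12)\phi(s'),\qquad x_a(s)=\tfrac12+\tfrac14\phi(s)+\zeta_0\,a\,(s_1-\tfrac12)^m,
\]
where $\zeta_0>0$ is a small constant. Then $P$ is uniform and $D=\zeta_0(s_1-\frac12)^m\int l\phi$. Assumption~\ref{as:lower} and \eqref{eq:faith} hold.

We have $G_1=\zeta_0(s_1-\frac12)^m+\gamma\int\phi V^\pi$. When $\zeta_0=0$, the Bellman equation gives
\[
\int\phi V^\pi=\frac14\int\phi^2+\gamma\Big(\int\phi V^\pi\Big)\int\phi\,(\pi_1-\tfrac12).
\]
The last integral is at most $1/2$ in absolute value, so $\int\phi V^\pi\ge\frac16\int\phi^2$. The function $V^\pi$ changes by $O(\zeta_0)$ with $\zeta_0$, so $G_1\ge c$ when $\zeta_0$ is small. By \eqref{eq:flow}, $\omega_0+\omega_1=2p^*\ge\gamma$. Since $k_a=2\omega_aG_1/(1-\gamma)$, we conclude that $k_0+k_1\ge c$.

Let $\chi\ge0$ be a nonzero smooth function supported in $[-1,1]$. With $h$ as in Step 2, put
\[
f(s)=\zeta h^\beta\chi\big((s_1-\tfrac12)/h\big).
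\]
Then $n\|Df\|^2\le C\zeta^2nh^{2\beta+2m+1}=C\zeta^2$. For at least one action, $\langle k_a,f\rangle_a\ge c\zeta h^{\beta+1}=c\zeta r_n$. Apply Lemma~\ref{lem:pert} to this action, using its product version. Because $\|f\|_\infty^2=O(h^{2\beta})=o(r_n)$, the values of $M$ and $M'$ differ by at least $c\zeta r_n/2$ for large $n$. For small $\zeta$, the laws of the dataset are within $1/2$ in total variation.

It remains to check that both models are in the class. In Lemma~\ref{lem:pert}, $\tau$ and $b'-b$ are now fixed smooth functions of $f$ that vanish at zero. Like $f$, they have bounded $C^\beta$ norms, and their derivatives up to order $m$ tend to zero uniformly. Moreover,
\[
x_a'=x_a+\tau(x_a-x_\ba),\qquad q_a'=q_a+\tau(q_a-q_\ba),\qquad D'=(1+\tau)^2D,
\]
and $\partial_1^mD$ is a nonzero constant. So $M$ and $M'$ belong to $\mathcal P_{\beta,m}$ for large $n$, if $L$ is large and $c_0$ is small. Under one of them, any estimator misses the value by at least half of the gap with probability at least $1/4$. This proves (ii). \qed

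\end{document}
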